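# ON EXACT CONDITIONS FOR THE ASYMPTOTIC OPTIMALITY OF A RECURSIVE SERIES CLASSIFIER IN EVERY ORTHONORMAL BASIS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

A two-category classifier can be learned by estimating the Bayes discriminant function with an orthogonal series and taking the sign of the estimate. J. Van Ryzin [8] did this non-recursively. M. Watanabe [9] gave a recursive algorithm with general step sizes $a_n$, which uses $\Gamma(n)$ terms of an arbitrary orthonormal basis at the $n$-th step. He assumed square integrable densities and bounded second moments of the basis functions. He proved that the error probability tends to the Bayes error in the mean if $a_n\Gamma(n)\to0$, and with probability one if

$$\sum_n a_n^2\,\Gamma(n)<\infty. \tag{1.1}$$

He also bounded the order of convergence in the mean. We determine how far these results can be improved while remaining valid in every basis.

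Later work on series classifiers (e.g. [3], [7] and [2, Ch. 17]) gives sufficient conditions, mainly for bases satisfying pointwise bounds. For finite-dimensional stochastic approximation, Nguyen et al. [6] prove convergence for non-increasing steps with $\sum a_n^p<\infty$ under a $p$-th moment condition. By choosing a martingale noise, they show that this is sharp among power-law steps. In our problem the observations are identically distributed, the dimension grows, and a counterexample must change the sign of the estimate on a large set. It turns out that (1.1) is not the exact condition.

We use three earlier ideas. Counting large weights, instead of summing their powers, is due to Jamison, Orey and Pruitt [4] for scalar averages (see also [5]). Devroye, Györfi and Lugosi [2, Theorem 6.5] showed that, in the mean, the excess error is of smaller order than the $L^2$ error of estimation; Lemma 2.1 is an almost sure counterpart. Making the discriminant function small on a sequence of sets is a device from individual lower bounds such as those of Antos [1].

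Our results involve a variance bound $V_n$ and a second quantity $T_n$. The tail $\sum_{k>n}a_k^2\Gamma(k)$ is the sum, over the basis functions, of the squared $\ell^2$ norm of the remaining steps applied to each function. We obtain $T_n$ by replacing each $\ell^2$ norm with the *weak* $\ell^2$ norm.

Section 2 contains the definitions and a maximal inequality, and Section 3 contains two constructions of bases. In Section 4 we prove the following, with no monotonicity assumption on the steps.

- Convergence in the mean holds for all of Watanabe's bases and densities if and only if $V_n\to0$.
- Convergence with probability one holds for all of them if and only if $V_n\to0$ and $T_0<\infty$. Hence (1.1) is necessary for $a_n=n^{-p}$, $1/2<p\le1$, although in general not even $\sum a_n^2<\infty$ is needed.
- If $V_n$ is bounded and $T_0=\infty$, there is a basis on $[0,1]$ in which the decision regions almost surely accumulate at *every* measurable set. One basis does this for all bounded densities with $f_A$ bounded away from zero on some interval.

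Section 5 treats the almost sure order of convergence. Put $W_n=T_n+\sup_{k\ge n}V_k$ and suppose $W_n\to0$. For non-increasing steps and bounded densities with bounded supports, the excess error is almost surely $o(\text{bias}+W_n^{1/2})$. No logarithmic factor is needed, although the $L^2$ error can need one. If $na_n\ge1/2$ for large $n$, then $W_n^{1/2}$ cannot be replaced by any sequence of smaller order.

The lower bounds concern this algorithm over the class of all bases. A particular basis may behave better. The kernel algorithm of [9, § 4] is not treated.

## § 2. Formulation and Preliminaries.

Let $\lambda$ be Lebesgue measure on a pattern space $\hat X\subset R^d$, and let $\|\cdot\|$ be the norm of $L^2(\hat X)$. A *problem* consists of prior probabilities $q_A,q_B>0$ and densities $f_A,f_B\in L^2(\hat X)$. Put

$$f=q_Af_A+q_Bf_B,\qquad D=q_Af_A-q_Bf_B .$$

The training pairs $(X_n,\rho_n)$ are independent and identically distributed, with $\rho_n=1$ for category $A$ and $\rho_n=-1$ for $B$. The rule which decides $A$ on $\{g\ge0\}$ has error probability $P_g(e)$ and excess error

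$$\mathcal E(g)=P_g(e)-P_D(e)=\int_{\{g\ge0\}\triangle\{D\ge0\}}|D|\,dx .$$

Since $|D|\le|g-D|$ on the domain of integration,

$$\mathcal E(g)\le\int_{|D|<s}|D|\,dx+\frac{\|g-D\|^2}{s}\qquad(s>0). \tag{2.1}$$

DEFINITION 1 ([9]). A sequence of estimates $D_n$ is AO(I) if $\mathcal E(D_n)\to0$ with pr. 1. It is AO(II) if $\mathrm E\,\mathcal E(D_n)\to0$.

DEFINITION 2. A problem and an orthonormal basis $\{\varphi_i\}$ of $L^2(\hat X)$ form an *admissible pair* if, for some constant $K\ge1$, we have $\int\varphi_i^2f\,dx\le K$ for all $i$.

This is condition (3.8) of [9]. It holds in every basis if $f$ is bounded.

LEARNING ALGORITHM ([9]). Throughout, $0<a_n\le1$, $a_n\to0$, $\sum a_n=\infty$, and $\Gamma(n)$ is a non-decreasing sequence of positive integers tending to infinity. Put $D_0=0$ and

$$D_n=(1-a_n)D_{n-1}+a_n\xi_n,\qquad \xi_n=\rho_nK_n(\cdot,X_n),\qquad K_n(x,y)=\sum_{i\le\Gamma(n)}\varphi_i(x)\varphi_i(y).$$

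Write $\pi_{k,n}=\prod_{k<j\le n}(1-a_j)$, an empty product being 1. Then $D_n=\sum_{k\le n}a_k\pi_{k,n}\xi_k$, and telescoping gives

$$\sum_{k\le n}a_k\pi_{k,n}\le1,\qquad\sum_{m>k}a_m\pi_{k,m-1}\le1 . \tag{2.2}$$

DEFINITION 3. Put

$$v_n=\sum_{k\le n}a_k^2\pi_{k,n}^2,\qquad V_n=\sum_{k\le n}a_k^2\pi_{k,n}^2\Gamma(k),$$

$$\tau_{i,n}=\sup_{t>0}\ t^2\,\#\{k>n:\ \Gamma(k)\ge i,\ a_k\ge t\},\qquad T_n=\sum_{i\ge1}\tau_{i,n},\qquad W_n=T_n+\sup_{k\ge n}V_k .$$

Clearly $V_n\ge a_n^2\Gamma(n)$. By (2.2) and the Toeplitz lemma, $v_n\to0$, and $V_n\to0$ whenever $a_n\Gamma(n)\to0$.

Let $\nu_i=\#\{k:\Gamma(k)<i\}$ and $C_i=\int D\varphi_i\,dx$. The $i$-th coefficient of $\mathrm ED_n$ is $(1-\pi_{\nu_i,n})C_i$. Hence, for an admissible pair,

$$\beta_n^2:=\|\mathrm ED_n-D\|^2=\sum_iC_i^2\pi_{\nu_i,n}^2\downarrow0,\qquad \mathrm E\|D_n-\mathrm ED_n\|^2\le KV_n . \tag{2.3}$$

The sequence $\tau(n)=\tau_{1,n}$ is non-increasing, $\tau(0)\le n+\tau(n)$, and $\tau_{i,n}=\tau(\max(n,\nu_i))$. It follows that $T_0<\infty$ implies $T_n\downarrow0$, and that $T_0=\infty$ implies $\sum_{i>m}\tau_{i,n}=\infty$ for all $m,n$. Also, for $b>0$,

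$$\sum_{k>n,\ \Gamma(k)\ge i,\ a_k\le b}a_k^3\le\int_0^b3u^2\,\frac{\tau_{i,n}}{u^2}\,du=3b\,\tau_{i,n}. \tag{2.4}$$

The first lemma applies to any sequence of estimates.

LEMMA 2.1. *Let $\lambda\{D\ne0\}<\infty$ and $0<r_n\downarrow0$. Suppose that the estimates $g_n$ satisfy*

$$P\Big\{\sup_{k\ge n}\|g_k-D\|>t\Big\}\le Cr_n^2t^{-2}\qquad\text{for all }n\text{ and }t>0 .$$

*Then $\mathcal E(g_n)=o(r_n)$ with pr. 1.*

PROOF. For $u>0$ put $s(u)=\sup\{s:\int_{|D|<s}|D|\,dx\le u\}\in(0,\infty]$. This is the quantile function of $|D|$ under the measure $|D|\,dx$. Therefore

$$\int_{|D|<s(u)}|D|\,dx\le u,\qquad\int_0^\infty\frac{du}{s(u)}=\lambda\{D\ne0\}.$$

Fix $\varepsilon>0$. Put $u_j=\varepsilon2^{-j}$ and $M_j=\sup\{\|g_k-D\|:r_k\le2^{-j}\}$. As $s$ is non-decreasing,

$$\sum_jP\{M_j^2>u_js(u_j)\}\le\frac C{\varepsilon^2}\sum_j\frac{u_j}{s(u_j)}\le\frac{2C}{\varepsilon^2}\lambda\{D\ne0\}<\infty .$$

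Thus, with pr. 1, $M_j^2\le u_js(u_j)$ for all large $j$. For such $j$ and $2^{-j-1}<r_k\le2^{-j}$, (2.1) gives $\mathcal E(g_k)\le2u_j\le4\varepsilon r_k$. Now let $\varepsilon\to0$ along a sequence. ∎

Weak $\ell^1$ norms cannot in general be added without loss. The next lemma avoids the loss because the sets $\{k:\Gamma(k)\ge i\}$ are nested.

LEMMA 2.2. *For an admissible pair, $\sum_{k>n}P\{a_k\|\xi_k\|\ge t\}\le3KT_nt^{-2}$ for all $n$ and $t>0$.*

PROOF. Fix $y$ and put $c_i=\varphi_i(y)^2$. Let $N(y)$ count the $k>n$ with $a_k^2\sum_{i\le\Gamma(k)}c_i\ge t^2$. For $0<u<\sum c_i$, let $i(u)$ be the least $i$ with $c_1+\dots+c_i\ge u$.

If $k$ is counted, then every $u\in(t^2/(2a_k^2),\,t^2/a_k^2)$ satisfies

$$\Gamma(k)\ge i(u),\qquad a_k^2\ge t^2/(2u).$$

For a given $u$, at most $2u\,\tau_{i(u),n}\,t^{-2}$ indices $k>n$ satisfy both inequalities. Integration against $du/u$ yields

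$$N(y)\log2\le2t^{-2}\int\tau_{i(u),n}\,du=2t^{-2}\sum_i\varphi_i(y)^2\tau_{i,n}.$$

The sum in the lemma equals $\int N(y)f(y)\,dy$, and $2/\log2<3$. ∎

LEMMA 2.3. *For an admissible pair put $\Delta_n=\sup_{m\ge n}\|D_m-\mathrm ED_m\|$. With constants $C$ independent of $n\ge1$ and $t>0$, the following hold.*

(1) $P\{\Delta_n>t\}\le CW_n(t^{-2}+t^{-3})$.

(2) *If $\{a_n\}$ is non-increasing and $f$ is bounded, then $P\{\Delta_n>t\}\le CW_nt^{-2}$.*

PROOF. It suffices to bound $P\{\Delta_n>4t\}$ when $t^2\ge6KW_n$. In that case $a_k\le t$ for all $k>n$. Put

$$\zeta_k=a_k\xi_k\,1\{a_k\|\xi_k\|\le t\},\qquad\eta_k=\zeta_k-\mathrm E\zeta_k,\qquad Z_m=\sum_{n<k\le m}\pi_{k,m}\eta_k .$$

Integrating the bound of Lemma 2.2, we get

$$\sum_{k>n}\mathrm E\|a_k\xi_k-\zeta_k\|\le6KT_n/t\le t,\qquad\sum_{k>n}\mathrm E\|\zeta_k\|^4\le6KT_nt^2 . \tag{2.5}$$

By Lemma 2.2 and (2.3), outside an event of probability at most $3KW_nt^{-2}$ we have $\zeta_k=a_k\xi_k$ for all $k>n$ and $\|D_n-\mathrm ED_n\|\le t$. Then (2.5) gives

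$$\Delta_n\le2t+\sup_m\|Z_m\| . \tag{2.6}$$

Now $\mathrm E\|Z_m\|^2\le KV_m\le t^2$, and

$$\|Z_m\|^2-\mathrm E\|Z_m\|^2=\sum_{n<k\le m}\pi_{k,m}^2d_k,\qquad d_k=2(1-a_k)\langle Z_{k-1},\eta_k\rangle+\|\eta_k\|^2-\mathrm E\|\eta_k\|^2 .$$

The $d_k$ are martingale differences. The weights $\pi_{k,m}^2$ are non-decreasing in $k$ and at most 1. By Abel summation, the weighted sum is at most $2\sup_l|\sum_{n<k\le l}d_k|$ in absolute value. Doob's inequality therefore gives

$$P\{\sup_m\|Z_m\|>2t\}\le4t^{-4}\sum_{m>n}\mathrm Ed_m^2 .$$

By independence, $\mathrm E\langle\eta_k,\eta_m\rangle^2\le\mathrm E\langle\zeta_k,\zeta_m\rangle^2$ for $k\ne m$, and so

$$\mathrm Ed_m^2\le8\sum_{n<k<m}\pi_{k,m-1}^2\mathrm E\langle\zeta_k,\zeta_m\rangle^2+32\,\mathrm E\|\zeta_m\|^4 .$$

Together with (2.5) and (2.6), this proves

$$P\{\Delta_n>4t\}\le C(W_nt^{-2}+\Theta t^{-4}),\qquad\Theta=\sum_{k>n}\sum_{m>k}\pi_{k,m-1}\mathrm E\langle\zeta_k,\zeta_m\rangle^2 . \tag{2.7}$$

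*Proof of* (1). Let $\sigma_k$ be the Hilbert–Schmidt norm of $\Sigma_k=\mathrm E[\zeta_k\otimes\zeta_k]$. For $k\ne m$,

$$\mathrm E\langle\zeta_k,\zeta_m\rangle^2=\operatorname{tr}(\Sigma_k\Sigma_m)\le\sigma_k\sigma_m\le\tfrac12\big(\sigma_k^2a_m/a_k+\sigma_m^2a_k/a_m\big).$$

Hence $\Theta\le\sum_{k>n}\sigma_k^2/a_k$ by (2.2).

We bound $\sigma_k$ in two ways. First, $\sigma_k\le\mathrm E\|\zeta_k\|^2\le Ka_k^2\Gamma(k)$. Second, let $G=\{x:a_k^2K_k(x,x)\le t^2\}$. From $2f(x)f(y)\le f(x)^2+f(y)^2$ and $\int K_k(x,y)^2dy=K_k(x,x)$ we obtain

$$\sigma_k^2=a_k^4\int_G\!\int_GK_k(x,y)^2f(x)f(y)\,dx\,dy\le a_k^4\int_GK_k(x,x)f(x)^2dx\le a_k^2t^2\|f\|^2 .$$

Thus $\sigma_k\le Ca_k^2\min(\Gamma(k),t/a_k)$, where the minimum is at least 1. By (2.4) with $b=t/i$,

$$\Theta\le C\sum_{k>n}a_k^3\sum_{i\le\min(\Gamma(k),\,t/a_k)}i\ \le\ C\sum_ii\cdot\frac{3t}{i}\,\tau_{i,n}=3CtT_n .$$

Substitution in (2.7) proves (1).

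*Proof of* (2). For $k<m$ we have $|\langle\xi_k,\xi_m\rangle|=|K_k(X_k,X_m)|$. Hence $\mathrm E\langle\zeta_k,\zeta_m\rangle^2\le\|f\|_\infty^2a_k^2a_m^2\Gamma(k)$, and

$$\Theta\le\|f\|_\infty^2\sum_i\Theta_i,\qquad\Theta_i=\sum_{k>\max(n,\nu_i)}a_k^2\sum_{m>k}\pi_{k,m-1}a_m^2 .$$

Fix $i$, and write $l=\max(n,\nu_i)$ and $\tau=\tau_{i,n}$. Monotonicity gives $a_{l+j}^2\le\tau/j$. Put

$$I=\{m>l:a_{l+1}+\dots+a_m\le1/2\},\qquad w=\sum_{k\in I}a_k^2 .$$

If $j\ge1$ and $l+j\notin I$, then $1/2<2\sqrt{\tau j}$, whence $a_{l+j}\le4\tau$. If $I$ is non-empty and $q=\max I$, then $\pi_{k,q}\ge1/2$ for $k\in I$, whence $iw/4\le V_q$. In every case $w\le4W_n/i$.

By (2.2), the inner sum in $\Theta_i$ is at most $w+4\tau$ for $k\in I$, and at most $a_k$ for every $k$. So (2.4) gives

$$\Theta_i\le w(w+4\tau)+12\tau^2\le C(W_n^2i^{-2}+\tau_{i,n}^2).$$

Therefore $\Theta\le CW_n^2\le CW_nt^2$, and (2) follows from (2.7). ∎

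## § 3. Construction of bases.

In this section $\hat X=[0,1]$. Splitting the binary digits of $x$ into infinitely many infinite groups gives functions $U_0,U_1,\dots$ which are independent and uniform under $\lambda$. Call a function *elementary* if it is bounded and depends on finitely many $U_j$. Dyadic step functions are elementary. A variable $U_j$ is *fresh* if none of the finitely many elementary functions under consideration depends on it.

Our bases are built in stages, starting from an elementary $\varphi_1$. At the $r$-th stage we first extend the current orthonormal list by finitely many elementary functions. We then append the normalized component of the $r$-th Haar function orthogonal to the list, if that component is non-zero. The result is a complete orthonormal system of elementary functions.

Since $D_k$ involves only $\varphi_1,\dots,\varphi_{\Gamma(k)}$, the conclusions of the next two lemmas hold however the list is continued. In both lemmas, $\varphi_1,\dots,\varphi_m$ $(m\ge1)$ is a given elementary orthonormal list.

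LEMMA 3.1. *Let $f=1$, let $D$ and the indicator of a set $J$ be elementary, and let $\lambda(J)>0$. For each $n$ the list can be extended so that, with probability at least $1-2064\,mv_n/(V_n\lambda(J))$,*

$$\lambda\{x\in J:\ D_n(x)<\mathrm ED_n(x)-V_n^{1/2}/8\}\ge\lambda(J)/16 .$$

PROOF. We may assume $mv_n\le V_n/2$. For $m<i\le\Gamma(n)$, let $\varphi_i=\operatorname{sign}(U^{(i)}-1/2)$, where the $U^{(i)}$ are distinct fresh variables. Write $D_n=Q+Y$, where $Q$ is in the span of $\varphi_1,\dots,\varphi_m$ and $Y=\sum_{i>m}c_i\varphi_i$.

The variables $\rho_k\varphi_i(X_k)$, $m<i\le\Gamma(n)$, are independent fair signs. So the $c_i$ are independent and centred, with $\mathrm Ec_i^2\le v_n$ and $\mathrm Ec_i^4\le3(\mathrm Ec_i^2)^2$. Moreover

$$\sigma^2:=\mathrm E\|Y\|^2\ge V_n-mv_n\ge V_n/2,\qquad\operatorname{Var}\|Y\|^2\le2v_n\sigma^2 .$$

By Chebyshev's inequality, $\|Y\|\ge V_n^{1/2}/2$ except with probability at most $16v_n/V_n$.

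As a function of $x$, $Y$ is a Rademacher sum independent of $J$. When $\|Y\|\ge V_n^{1/2}/2$, symmetry and the Paley–Zygmund inequality give

$$\lambda\{x\in J:Y(x)\le-V_n^{1/2}/4\}\ge\tfrac12\cdot\tfrac13\big(\tfrac34\big)^2\lambda(J)=\tfrac3{32}\lambda(J).$$

Finally, $\mathrm EQ=\mathrm ED_n$ and $\mathrm E\|Q-\mathrm EQ\|^2\le mv_n$. By Markov's inequality, the set $\{|Q-\mathrm EQ|\ge V_n^{1/2}/8\}$ has measure at most $\lambda(J)/32$, except with probability at most $2048\,mv_n/(V_n\lambda(J))$. Removing this set proves the lemma. ∎

Say that a problem is *of class $s$* if $f\le s$ and $P\{\rho_1=1,X_1\in S\}\ge\lambda(S)/s$ for every set $S$ determined by $\{U_j:j\ge s\}$. In the next construction, a single observation imposes a prescribed sign pattern on the fluctuation of the estimate over almost the whole space.

LEMMA 3.2. *For each integer $s\ge2$ there is a constant $\Lambda_s\ge1$, depending only on $s$, with the following property. Let $g$ be elementary with values $\pm1$, and let $n\ge1$ and $h>0$ satisfy*

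$$\sup_{k\ge n}V_k\le h^2,\qquad\sum_{i>m}\tau_{i,n}\ge\Lambda_sh^2 .$$

*Then the list can be extended so that, for every problem of class $s$, with probability at least $1-2^{-s}$ there is a $k>n$ with*

$$\lambda\{\,g\cdot(D_k-(1-a_k)\mathrm ED_{k-1})<h\,\}\le2^{-s}.$$

PROOF. Put $\varepsilon=2^{-s}$. Let $b$ be the function on $[0,1]$ which equals a constant $\kappa>0$ on $[0,1-\varepsilon/2)$, a negative constant on $[1-\varepsilon/2,1-\varepsilon/4)$, and zero elsewhere, with $\int b=0$ and $\int b^2=1/2$. Then $\kappa\le1$. Put

$$\ell=2s\log(2/\varepsilon),\qquad L=\big(8s^2(\ell+1)/\varepsilon\big)^{1/2},\qquad M=\big(1+L\sqrt{2/\varepsilon}\big)/\kappa,\qquad\Lambda_s=8M^2\ell .$$

*The new functions.* By hypothesis we can choose, for $i>m$, numbers $t_i>0$ and finite sets

$$N_i\subset\{k>n:\Gamma(k)\ge i,\ a_k\ge t_i\},$$

all but finitely many of them empty, such that $\sum t_i^2\,\#N_i\ge\Lambda_sh^2/2$. Since $a_k^2\le V_k\le h^2$, we may take every $t_i\le h$.

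Put $H_i=Mh/t_i$ and $p_i=1/(4H_i^2)$. Then $p_i\le\varepsilon/8$ and $\sum p_i\,\#N_i\ge\ell$. Deleting elements of the $N_i$ one at a time, we arrange that

$$\ell\le\sum_ip_i\,\#N_i\le\ell+1 . \tag{3.1}$$

Let $e_i$ equal $H_i$ and $-H_i$ on two disjoint subintervals of $[1-\varepsilon/4,1]$, each of length $p_i$, and zero elsewhere. Take distinct fresh variables $U^{(i)}$ from $\{U_j:j\ge s\}$ and define

$$\varphi_i=g\cdot b(U^{(i)})+e_i(U^{(i)}),\qquad m<i\le\Gamma\big(\max\textstyle\bigcup_jN_j\big).$$

Each $\varphi_i$ has norm 1. It integrates to zero in $U^{(i)}$, on which no other function of the list depends. The extended list is therefore orthonormal.

*Some observation meets a large value.* The sets $S_i=\{e_i(U^{(i)})=H_i\}$ are independent under $\lambda$ and have measures $p_i$. For $k\in N_i$ let $F_{i,k}=\{\rho_k=1,\ X_k\in S_i\}$. For fixed $k$,

$$\Pi_k:=\sum_{i:\,k\in N_i}p_i\le\frac{\Gamma(k)a_k^2}{4M^2h^2}\le1,\qquad P\Big(\bigcup_iF_{i,k}\Big)\ge\frac{1-e^{-\Pi_k}}s\ge\frac{\Pi_k}{2s}.$$

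By independence in $k$ and (3.1), the probability that no $F_{i,k}$ occurs is at most $e^{-\ell/(2s)}=\varepsilon/2$.

*That observation dominates.* On $F_{i,k}$ we have $D_k-(1-a_k)\mathrm ED_{k-1}=a_kH_i\varphi_i+R_{i,k}$, where

$$\|R_{i,k}\|^2\le2\|D_{k-1}-\mathrm ED_{k-1}\|^2+2a_k^2\sum_{j\le\Gamma(k),\ j\ne i}\varphi_j(X_k)^2 .$$

Here $D_{k-1}$ is independent of $F_{i,k}$, $f\le s$, and $\int_{S_i}\varphi_j^2\,dx=p_i$ for $j\ne i$. Using (2.3) with $K=s$, we get

$$\mathrm E\big[\|R_{i,k}\|^2;F_{i,k}\big]\le2s^2V_{k-1}p_i+2sa_k^2\Gamma(k)p_i\le4s^2h^2p_i .$$

By (3.1), the probability that some $F_{i,k}$ occurs with $\|R_{i,k}\|>Lh$ is at most $4s^2(\ell+1)/L^2=\varepsilon/2$.

So with probability at least $1-\varepsilon$, some $F_{i,k}$ occurs with $\|R_{i,k}\|\le Lh$. In that case $g\,a_kH_i\varphi_i\ge M\kappa h$ outside a set of measure at most $\varepsilon/2$, and $|R_{i,k}|\le Lh\sqrt{2/\varepsilon}$ outside another such set. Since $M\kappa-L\sqrt{2/\varepsilon}=1$, the lemma follows. ∎

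## § 4. Conditions for asymptotic optimality.

We first describe what can happen when $T_0$ is infinite.

THEOREM 4.1. *Suppose that $\sup_nV_n<\infty$ and $T_0=\infty$. Then $L^2[0,1]$ has an orthonormal basis with the following property. For every problem in which $f$ is bounded and $f_A$ is bounded away from zero on some interval, it holds with pr. 1 that*

$$\liminf_{n\to\infty}\lambda(\{D_n\ge0\}\triangle S)=0\qquad\text{for every measurable }S\subset[0,1].$$

*In particular, $\limsup_nP_{D_n}(e)=1-P_D(e)$ with pr. 1.*

PROOF. Let $g_2,g_3,\dots$ list every dyadic step function with values $\pm1$ infinitely often. Start with $\varphi_1=1$. At the successive stages apply Lemma 3.2 with $s=2,3,\dots$, taking

$$g=g_s,\qquad n=s,\qquad h=2^s+\sup_kV_k^{1/2}.$$

Its hypotheses hold because $\sum_{i>m}\tau_{i,n}=\infty$.

Consider a problem as in the statement. We have $f_A\ge c>0$ on a dyadic interval, and that interval is independent of $\{U_j:j\ge s\}$ for large $s$. The problem is thus of class $s$ for all large $s$. Also $\|\mathrm ED_{k-1}\|\le\|D\|$, so $\lambda\{|\mathrm ED_{k-1}|\ge h\}\le4^{-s}\|D\|^2$.

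By the Borel–Cantelli lemma, with pr. 1 there is, for every large $s$, a $k>s$ with

$$\lambda\{g_sD_k\le0\}\le2^{-s}+4^{-s}\|D\|^2 .$$

Finite unions of dyadic intervals approximate every measurable set, so the first assertion follows. For the second, take $S=\{D<0\}$. ∎

THEOREM 4.2.

(1) *$\{D_n\}$ is* AO(II) *for every admissible pair if and only if $V_n\to0$. In that case $\mathrm E\|D_n-D\|^2\to0$.*

(2) *$\{D_n\}$ is* AO(I) *for every admissible pair if and only if $V_n\to0$ and*

$$T_0=\sum_{i=1}^\infty\ \sup_{t>0}\ t^2\,\#\{k:\Gamma(k)\ge i,\ a_k\ge t\}<\infty .$$

*In that case $\|D_n-D\|\to0$ with pr. 1.*

*The conditions are already necessary for problems with $\hat X=[0,1]$, $f=1$ and constant $D$.*

PROOF. Sufficiency in (1) follows from (2.3) and (2.1). Under the conditions of (2), $W_n\to0$, so $\Delta_n\to0$ in probability by Lemma 2.3 (1). As $\Delta_n$ is non-increasing, the convergence holds with pr. 1. Now (2.3) and (2.1) apply again.

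Suppose that $V_n\not\to0$. Choose $0<\delta<1$ with $V_n\ge64\delta^2$ infinitely often. Take $f=1$, $D=\delta$ and $\varphi_1=1$, so that $\mathrm ED_n\le\delta$. Since $v_n\to0$, at each stage we can choose a new $n$ with $V_n\ge64\delta^2$ and $2064\,mv_n/V_n\le1/2$. Lemma 3.1 with $J=[0,1]$ then gives $\mathrm E\,\mathcal E(D_n)\ge\delta/32$. Thus AO(II) fails, and by bounded convergence so does AO(I).

If $V_n\to0$ but $T_0=\infty$, apply Theorem 4.1 to $f=1$, $D=1/2$. ∎

COROLLARY 4.2.1. *Let $a_n=n^{-p}$ with $1/2<p\le1$. Then $\{D_n\}$ is* AO(I) *for every admissible pair if and only if* (1.1) *holds.*

PROOF. We have $\tau(n)=\sup_{j\ge1}j(n+j)^{-2p}\asymp\sum_{k>n}a_k^2$. Summing over the basis indices gives

$$T_n\asymp\sum_{k>n}a_k^2\Gamma(k). \tag{4.1}$$

Moreover, (1.1) implies $V_n\to0$ by dominated convergence. ∎

EXAMPLE.

(1) Let $a_n=1/n$ and $\Gamma(n)=\lceil n/\log(n+2)\rceil$. Let the two categories be uniform on the two halves of $[0,1]$. The expected error probability tends to 0 in every basis. In the basis of Theorem 4.1, the error probability nevertheless has upper limit 1 with pr. 1.

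(2) Let $a_n=n^{-1/2}\log^{-b}(n+2)$ and $\Gamma(n)=\lceil\log^c(n+2)\rceil$, with $b,c>0$. Then $V_n\to0$, $\tau(n)\asymp\log^{-2b}(n+2)$ and $\tau_{i,0}\asymp i^{-2b/c}$. So AO(I) holds for all admissible pairs exactly when $c<2b$, whereas (1.1) requires $c<2b-1$. For $b\le1/2$ these steps are not square summable. For $a_n=n^{-1/2}$ we have $\tau(n)=1$, and no choice of $\Gamma$ works in every basis.

(3) The condition $T_0<\infty$ does not imply $V_n\to0$. Divide time into consecutive blocks of lengths $L_s=2^{2^s+s-4}$, $s\ge2$. On block $s$, let $\Gamma=2^{2^s}$ and let the $j$-th step be $(16L_sj)^{-1/2}$. The steps of each block have a sum in $[1/4,1/2]$, and $T_0\le\sum_s2^{-s}$. At the end of block $s$, however, $V_n\ge2^{-s-2}\log L_s$, and this bound tends to $(\log2)/4$.

## § 5. Order of convergence.

We now turn to the order of convergence with probability one. Recall that $\beta_n$ is the bias defined in (2.3).

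THEOREM 5.1. *Let $\{a_n\}$ be non-increasing and let $W_n\to0$. Suppose that $f$ is bounded and $\lambda\{D\ne0\}<\infty$. Then, in every orthonormal basis,*

$$\mathcal E(D_n)=o(\beta_n+W_n^{1/2})\qquad\text{with pr. 1.}$$

PROOF. The sequence $r_n=\beta_n+W_n^{1/2}$ decreases to zero, and $\sup_{k\ge n}\|D_k-D\|\le\beta_n+\Delta_n$. Lemma 2.3 (2) gives the hypothesis of Lemma 2.1 for $t\ge2\beta_n$. For $t<2\beta_n$ that hypothesis is trivial with $C\ge4$. ∎

The term $W_n^{1/2}$ cannot be reduced, even when $D$ is a multiple of the first basis function.

THEOREM 5.2. *Suppose that $na_n\ge1/2$ for all large $n$, and let $0<\varepsilon_n\to0$. In each of the following cases there are a problem on $[0,1]$ with $f=1$ and a basis with $\varphi_1=D/\|D\|$ for which $\beta_n=o(V_n^{1/2})$ and the stated conclusion holds.*

(1) *If $W_n\to0$, then $\limsup_n\mathcal E(D_n)/(\varepsilon_nW_n^{1/2})=\infty$ with pr. 1.*

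(2) *If $V_n\to0$, then $\limsup_n\mathrm E\,\mathcal E(D_n)/(\varepsilon_nV_n^{1/2})=\infty$.*

PROOF. Choose $l$ such that $1/(2k)\le a_k<1$ for $k>l$. Then $\pi_{l,k}^2\le(l+1)/(k+1)$ for $k>l$, so

$$\frac{v_n}{\pi_{l,n}^2}\ge\sum_{l<k\le n}\frac{a_k^2}{\pi_{l,k}^2}\ge\sum_{l<k\le n}\frac1{4(l+1)k}\longrightarrow\infty .$$

Hence $\pi_{k,n}^2=o(v_n)$ for every fixed $k$. Since $\Gamma(k)\to\infty$, it follows that

$$v_n=o(V_n),\qquad\pi_{0,n}^2=o(V_n). \tag{5.1}$$

We first prove (1). Choose $n_2<n_3<\cdots$ so that, for all $k\ge n_j$,

$$W_k\le1,\qquad v_k/V_k\le8^{-j},\qquad\varepsilon_k\le2^{-j}j^{-1}\Lambda_j^{-1/2}. \tag{5.2}$$

Partition $[0,1]$ into sets $J_j$ $(j\ge2)$ determined by $U_0$, with $\lambda(J_j)=2^{1-j}$. Put

$$h_j=\Big(\frac{W_{n_j}}{4\Lambda_j}\Big)^{1/2},\qquad D=\sum_j\frac{h_j}8\,1_{J_j},\qquad q_Af_A=\frac{1+D}2,\qquad q_Bf_B=\frac{1-D}2 .$$

This problem has $f=1$ and is of class $s$ for every $s\ge2$. Start the basis with $\varphi_1=D/\|D\|$. Then $\mathrm ED_k=(1-\pi_{0,k})D$ lies between 0 and $D$, and $\beta_n=o(V_n^{1/2})$ by (5.1).

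Consider a stage which begins with $m$ functions. Choose $j$ larger than all indices used at earlier stages, with $2^j\ge1032\,m$ and $\Gamma(n_j)\ge2m$. There are two cases.

(a) Suppose that $V_k>h_j^2$ for some $k\ge n_j$. Apply Lemma 3.1 at time $k$ with $J=J_j$. By (5.2), with probability at least $1-2^{-j}$ we have $D_k<0$ on a subset of $J_j$ of measure at least $\lambda(J_j)/16$.

(b) Suppose that $\sup_{k\ge n_j}V_k\le h_j^2$. Then $T_{n_j}\ge W_{n_j}/2$. The first $2m$ terms of $T_{n_j}$ are equal, so

$$\sum_{i>m}\tau_{i,n_j}\ge T_{n_j}/2\ge\Lambda_jh_j^2 .$$

Apply Lemma 3.2 with $s=j$, $g=-1$, $n=n_j$ and $h=h_j$. With probability at least $1-2^{-j}$, some $k>n_j$ has $D_k\le D-h_j$ outside a set of measure at most $\lambda(J_j)/2$. Then $D_k<0$ on at least half of $J_j$.

In either case, with probability at least $1-2^{-j}$ there is a $k\ge n_j$ with

$$\mathcal E(D_k)\ge\frac{h_j}8\cdot\frac{\lambda(J_j)}{16}=\frac{2^{-j}W_{n_j}^{1/2}}{128\,\Lambda_j^{1/2}}\ge\frac j{128}\,\varepsilon_kW_k^{1/2}.$$

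The Borel–Cantelli lemma proves (1).

For (2), replace $W_k\le1$ in (5.2) by $V_k\le1$, put $h_j=V_{n_j}^{1/2}$, and apply Lemma 3.1 at time $n_j$ at every stage. This gives $\mathrm E\,\mathcal E(D_{n_j})\ge j\,\varepsilon_{n_j}V_{n_j}^{1/2}/128$ for infinitely many $j$. ∎

EXAMPLE. Let the densities be bounded with bounded supports, and let $\sum_{i\ge m}C_i^2=O(m^{-\alpha})$ with $\alpha>0$. Take

$$a_n=n^{-p}\quad(1/2<p\le1),\qquad\Gamma(n)=\lceil n^\gamma\rceil,\qquad\gamma=\frac p{1+\alpha},\qquad\theta=\frac{p\alpha}{2(1+\alpha)} .$$

Corollary 3.2.1 of [9] gives the order $n^{-\theta}$ in the mean. Here $V_n\asymp n^{-2\theta}$, so that exponent is sharp by Theorem 5.2 (2). Since $\pi_{\nu_i,n}\le\min(1,i^{1/\gamma}/n)$, we also have $\beta_n=O(n^{-\theta})$. By (4.1), the almost sure behaviour falls into three ranges.

| Step exponent | Behaviour with pr. 1 |
|---|---|
| $p=1$ | $\mathcal E(D_n)=o(n^{-\theta})$ |
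| $\frac{1+\alpha}{1+2\alpha}<p<1$ | $\mathcal E(D_n)=o(n^{-\theta+(1-p)/2})$ |
| $p\le\frac{1+\alpha}{1+2\alpha}$ | $T_0=\infty$, and Theorem 4.1 applies |

By Theorem 5.2 (1), neither of the two orders can be improved over all such problems and bases. Among these step sizes, only $a_n=1/n$ keeps its mean order with probability one in every basis.

REMARK. The first line of the table does not hold for the $L^2$ error. Take $p=1$, $f=1$, $D=1/2$ and $\varphi_1=1$. At stage $j$ append $2^j$ functions of distinct fresh variables. Let each take the values $H_j$ and $-H_j$ on sets of measure $1/(2H_j^2)$ and vanish elsewhere, where $H_j^2=j\,2^{j+j/\gamma}$. After this stage the list has at most $2^{j+2}$ members.

The number of times $k$ with $2^{j+2}\le\Gamma(k)<2^{j+3}$ is of order $2^{j/\gamma}$. At each of them, $P\{\|\xi_k\|\ge H_j\}\ge2^{j-1}H_j^{-2}$. These events are independent and $\sum1/j=\infty$, so infinitely many occur with pr. 1. At those times

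$$\|D_k-D\|+\|D_{k-1}-D\|+\|D\|/k\ \ge\ \|\xi_k\|/k\ \ge\ H_j/k\asymp k^{-\theta}\sqrt{\log k}.$$

Thus, with pr. 1, $\limsup_n\|D_n-D\|/(n^{-\theta}\sqrt{\log n})>0$ in this basis, while $\mathcal E(D_n)=o(n^{-\theta})$.
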